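\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}[1]{\mathbf{E}\!\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{Pr}\!\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\title{Geometric Set Multi-Cover by Double Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the set multi-cover problem every point has an integer demand, and one
seeks a smallest family of distinct sets that covers each point as often as
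it demands. Chekuri, Clarkson and Har-Peled proved that, for halfspaces in
three dimensions, the natural LP relaxation can be rounded in randomized
polynomial time at the loss of a constant factor in expectation. We give a
short proof of this theorem whose only tools are Chernoff's inequality and
Euler's formula. The rounding samples repeatedly from the sets that still
contain an unsatisfied point, and performs no geometric computation. The same
algorithm recovers their bounds for set systems of bounded VC dimension and
for well-behaved shapes of small union complexity. A variant gives the
constant factor of Bansal and Pruhs for three-dimensional halfspaces with
costs.
\end{abstract}

\section{Introduction}

An instance of \emph{set multi-cover} consists of a finite set $P$ of points,
a finite family $\F$ of sets, called \emph{ranges}, and an integer
\emph{demand} $d(p)$ for every $p\in P$. The task is to choose as few ranges as
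possible so that each point $p$ lies in at least $d(p)$ of them. No range may
be chosen twice. Unit demands give the set cover problem. For arbitrary set
systems a logarithmic approximation ratio is the best one can expect
\cite{LY}, but geometric ranges often allow better ratios. For set cover these
come from small $\eps$-nets \cite{BG,CV}. A net is only guaranteed to cover
each point once, so larger demands need a further argument.

Chekuri, Clarkson and Har-Peled \cite{CCH} supplied one. Their main theorem is
that points in $\mathbb{R}^3$ can be multi-covered by $O(f)$ halfspaces, where
$f$ is the value of the LP relaxation. They group the points by a shallow
cutting \cite{Mat}, sample, and repair the cells that remain unsatisfied. Most
of the work lies in the shallow cutting lemma. Its proof combines a canonical
decomposition of arrangements, a decay lemma for conflict lists, a second level
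of $\eps$-nets, and the Clarkson--Shor bound on the number of shallow vertices
\cite{CS}.

Bansal and Pruhs \cite{BP} later found a proof that needs only a count of
shallow cells, and that allows the ranges to have costs. It extends the
quasi-uniform sampling of Varadarajan \cite{Var} and Chan et al.\ \cite{CGKS}.
In that method the ranges are replicated, and the copies are thinned out over
many rounds at a rate tuned to be just above one half. In each round some
ranges are forced into the solution, following an ordering derived from the
cell counts. For unit demands there are simpler constructions
\cite{HKSS,MDG,Mus,AS}. These use the $\eps$-net theorem together with a bound
on packings, which in \cite{MDG,Mus,AS} rests on Haussler's packing lemma.

\paragraph{Our results.}
We give new proofs of the following known bounds. All allow arbitrary demands
and forbid repetition, and all concern the expected size or cost of a cover
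found in randomized polynomial time.
\begin{itemize}
\item $O(f)$ for halfspaces in $\mathbb{R}^3$ (Theorem~\ref{thm:main}). This is
the main theorem of \cite{CCH}. Section~\ref{sec:half} contains the entire
proof.

\item $O(\delta^* f\log 2f)$ for dual VC dimension at most $\delta^*$, where
$\delta^*\ge1$; $O(f\log(2\,\U(f)/f))$ for well-behaved shapes with union
complexity $\U$; and $O(f)$ for axis-parallel unit cubes in $\mathbb{R}^3$.
These are the other approximation theorems of \cite{CCH}, and the algorithm is
unchanged.

\item $O(1)$ times the LP value for halfspaces in $\mathbb{R}^3$ with
nonnegative costs, as in \cite{BP}.
\end{itemize}

The proofs in \cite{CCH} and \cite{BP} both start from the Clarkson--Shor
count, and so does ours. The simplification is that one short lemma,
Lemma~\ref{lem:double}, replaces the machinery built on top of that count. We
need no cuttings, decompositions, packings, $\eps$-nets or replication.

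The ingredients have earlier sources. The second sample in
Lemma~\ref{lem:double} is the device of Vapnik and Chervonenkis \cite{VC} and
Haussler and Welzl \cite{HW}. The notion of a $cx$-sample, and the removal of
heavy ranges, are taken from \cite{CCH}. Sampling only where something is still
unresolved is the idea of the active learning algorithm of Cohn, Atlas and
Ladner \cite{CAL}, which Kupavskii and Zhivotovskiy \cite{KZ} related to
$\eps$-nets; see also \cite{Mus,AS}. Sampling in rounds, so that the residual
LP value falls geometrically, is also the scheme of a recent algorithm for
piercing rectangles \cite{Rect}. Our contribution is the choice of the quantity
to which double sampling is applied: the LP weight of the ranges that remain
useful.

\section{Preliminaries}

\subsection{Problem statement and notation}

Let $\I=(P,\F)$ be an instance, and let $\F_p$ be the family of ranges that
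contain $p$. We assume that the input has a solution, that it has at least one
point, and that all demands are positive. Ranges keep their identity even if
they contain the same points. A family $A\subseteq\F$ \emph{satisfies} $p$ if
$|A\cap\F_p|\ge d(p)$.

\begin{defn}
Given $A\subseteq \F$, a range is \emph{live} if it is not in $A$ and contains
a point that $A$ does not satisfy. Write $W(A)$ for the family of live ranges.
The \emph{residual instance} $\I\setminus A$ consists of the unsatisfied
points, with demands $d(p)-|A\cap\F_p|$, and the ranges $W(A)$.
\end{defn}

Adding $A$ to a solution of $\I\setminus A$ gives a solution of $\I$ in which
no range is repeated.

\begin{defn}
A \emph{trace} on $G\subseteq\F$ is a set of the form $G\cap\F_p$ with
$p\in P$. Let $N_k(G)$ be the number of distinct traces on $G$ of size $k$.
\end{defn}

Deleting points cannot increase $N_k(G)$.

\subsection{LP relaxation}

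For a vector $x=(x_r)_{r\in\F}$, the \emph{weight} of $G\subseteq\F$ is
$x(G)=\sum_{r\in G}x_r$. The relaxation is
\[
\min\ x(\F)\qquad\text{subject to}\qquad
x(\F_p)\ge d(p)\ \ (p\in P),\qquad 0\le x_r\le1\ \ (r\in\F).
\]
Let $f$ be its optimal value for the input instance. Then $f\ge1$, and every
multi-cover has at least $f$ ranges.

\begin{observation}\label{obs:res}
If $x$ is feasible for $\I$, then its restriction to $W(A)$ is feasible for
$\I\setminus A$.
\end{observation}

Indeed, if $p$ is unsatisfied, then all of $\F_p\setminus A$ is live, and it
has weight at least $d(p)-|A\cap\F_p|$.

When $x_r\le1/c$ for all $r$, a \emph{$cx$-sample} contains each range $r$
independently with probability $cx_r$. We use Chernoff's inequality \cite{MR}
in one form. If $Y$ is a sum of independent $0/1$ variables and $\Ex{Y}\ge\mu$,
then
\begin{equation}\label{eq:chernoff}
\Prob{Y\le\mu/2}\le e^{-\mu/8}.
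\end{equation}

\subsection{Overview of the rounding}

For constant $c$, a $cx$-sample $A$ may leave very many points unsatisfied. We
do not count them. We show instead that the ranges containing them have little
weight, so that sampling again is cheap.

To measure this weight, draw a second sample $B$. It contains about
$c\,x(W(A))$ live ranges. Each of these contains a point that $A$ covers too
rarely and that $B$ probably covers many times. The trace of such a point on
$A\cup B$ is split very unevenly between the two samples. By symmetry, such a
split is exponentially unlikely in the size of the trace, and geometry says
that there are few small traces.

\section{Multi-cover for halfspaces in 3d}\label{sec:half}

\subsection{Sampling and residual weight}

The first lemma holds for every set system.

\begin{lemma}\label{lem:double}
Let $c\ge8$, and let $x$ be feasible with $x_r\le1/c$ for all $r$. Let $A$ and
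$B$ be independent $cx$-samples, and let $G=A\cup B$. Then
\[
\Ex{x(W(A))}\le\frac2c\sum_{k\ge c/2}k\,e^{-k/16}\,\Ex{N_k(G)}.
\]
\end{lemma}

\begin{proof}
Call a trace $T$ on $G$ \emph{skewed} if $|T|\ge c/2$ and $|T\cap A|\le|T|/4$.
Let $Z$ be the number of ranges that belong to a skewed trace. We estimate
$\Ex{Z}$ in two ways.

First condition on $G$. This fixes the traces. The ranges $r\in G$ now belong
to $A$ independently, each with probability
$cx_r/(2cx_r-c^2x_r^2)\ge1/2$. By \eqref{eq:chernoff} with $\mu=k/2$, a trace
of size $k$ is skewed with probability at most $e^{-k/16}$, and it contributes
at most $k$ to $Z$. Hence
\[
\Ex{Z}\le\sum_{k\ge c/2}k\,e^{-k/16}\,\Ex{N_k(G)}.
\]

Now condition on $A$ instead. Take $r\in W(A)$ with $x_r>0$, and fix an
unsatisfied point $p\in r$. With probability $cx_r$ we have $r\in B$. Given
this, $|B\cap\F_p|$ is still a sum of independent $0/1$ variables, with mean at
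least $c\,x(\F_p)\ge c\,d(p)$. By \eqref{eq:chernoff}, it is at least
$c\,d(p)/2$ with probability at least $1-e^{-c/8}\ge1/2$. In that case the
trace $T=G\cap\F_p$ contains $r$, and it is skewed, because
\[
|T|\ge c\,d(p)/2\ge c/2
\qquad\text{and}\qquad
|T\cap A|<d(p)\le 2|T|/c\le|T|/4 .
\]
Summing over $r$ gives $\Ex{Z\mid A}\ge(c/2)\,x(W(A))$. Take expectations and
compare the two bounds.
\end{proof}

\subsection{Counting the traces}

Geometry enters only through the next bound. Both the bound and the argument
are due to Clarkson and Shor \cite{CS}; we include the proof for completeness.

\begin{lemma}\label{lem:count}
If $G$ is a family of $n$ halfspaces in $\mathbb{R}^3$ and $k\ge1$, then
$N_k(G)=O(nk^2)$.
\end{lemma}

\begin{proof}
The claim is trivial for $n\le2$, so let $n\ge3$. As $P$ is finite, we can
shift and then perturb the bounding planes, without changing any trace, so that
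they avoid $P$ and are in general position. Distinct traces come from distinct
cells of the arrangement. Every cell has a vertex, and every vertex touches
eight cells. Thus $N_k(G)\le8V$, where $V$ counts the vertices that lie in the
interior of at most $k$ halfspaces.

Keep each halfspace independently with probability $q=1/(k+1)$, and let $Q$ be
the convex polyhedron left after removing the interiors of the kept ones from
$\mathbb{R}^3$. Each of the $V$ vertices is a vertex of $Q$ with probability at
least $q^3(1-q)^k\ge q^3/e$. By Euler's formula, $Q$ has at most twice as many
vertices as there are kept halfspaces. So $Vq^3/e\le2qn$, that is,
$V\le2en(k+1)^2$.
\end{proof}

\subsection{The algorithm}\label{sec:alg}

Compute an optimal LP solution $x$, once. Then, for $c=8,16,32,\dots$, perform
the following \emph{round}, until no point remains.
\begin{enumerate}
\item[(i)] Choose all current ranges with $x_r>1/c$, and pass to the residual
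instance.
\item[(ii)] Choose a $cx$-sample of the current ranges, and pass to the
residual instance.
\end{enumerate}
The output is the family $S$ of all chosen ranges.

By Observation~\ref{obs:res}, $x$ stays feasible throughout. Once $1/c$ is
below the least positive coordinate of $x$, step (i) leaves no weight, and
hence no point. Since $x$ has polynomial bit length, the algorithm always
returns a multi-cover after polynomially many rounds.

Let $f_c\le f$ be the weight remaining after round $c$, with $f_c=0$ after
termination. In round $c$, each current range is chosen with probability at
most $cx_r$. Therefore
\begin{equation}\label{eq:cost}
\Ex{|S|}\le 8f+\sum_{c=8,16,\dots}2c\,\Ex{f_c}.
\end{equation}

\begin{theorem}\label{thm:main}
For every feasible multi-cover instance of points and halfspaces in
$\mathbb{R}^3$, the algorithm finds, in randomized polynomial time, a family of
distinct halfspaces that meets all demands and has expected size $O(f)$.
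\end{theorem}

\begin{proof}
Condition on everything before step (ii) of round $c$, and apply
Lemma~\ref{lem:double} to the current instance. There $\Ex{|G|}\le2cf$, so
Lemma~\ref{lem:count} gives $\Ex{N_k(G)}=O(cfk^2)$. Hence
\begin{equation}\label{eq:decay}
\Ex{f_c}=O\Bigl(f\sum_{k\ge c/2}k^3e^{-k/16}\Bigr)=O(f/c^2).
\end{equation}
The terms of the sum in \eqref{eq:cost} are thus $O(f/c)$, and they add up to
$O(f)$.
\end{proof}

\begin{remark}
The sample $B$ and the traces occur only in the analysis. The algorithm needs
nothing but the incidences between points and ranges, and it has no parameter
that depends on the type of range.
\end{remark}

\section{Generalizations and applications}

For other ranges only the count of traces changes. The next lemma turns such a
count into a bound on the cover.

\begin{lemma}\label{lem:general}
Suppose that $N_k(G)\le M\exp\bigl((k+|G|/f)/300\bigr)$ for all $G\subseteq\F$
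and $k\ge1$. Then the algorithm of Section~\ref{sec:alg} returns a multi-cover
of expected size $O(f\log(2+M/f))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:double} to step (ii) of round $c$, as before. The family
$G$ contains the ranges independently, with probabilities at most $2cx_r$. Put
$s=1/(300f)$. Since $e^s-1\le2s$, for $k\ge c/2$ we have
\[
\Ex{e^{s|G|}}\le\prod_r(1+4csx_r)\le e^{4c/300}\le e^{8k/300}.
\]
So $\Ex{N_k(G)}\le Me^{9k/300}\le Me^{k/32}$, and
\[
\Ex{f_c}\le\frac{2M}{c}\sum_{k\ge c/2}k\,e^{-k/32}=O(Me^{-c/64}).
\]
Let $L=128\ln(2+M/f)$. The terms of \eqref{eq:cost} with $c<L$ total at most
$4Lf$, since $f_c\le f$. For $c\ge L$ we have $Me^{-c/64}\le fe^{-c/128}$, so
the other terms total $O(f)$.
\end{proof}

\subsection{Spaces with bounded VC dimension}

The \emph{dual VC dimension} is the largest size of a family $G\subseteq\F$ all
of whose subsets are traces on $G$. If it is at most $\delta^*$, the
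Sauer--Shelah lemma \cite{Sau} says that any $n$ ranges carry at most
$\sum_{j\le\delta^*}\binom nj$ traces.

\begin{theorem}
If the dual VC dimension is at most $\delta^*$, where $\delta^*\ge1$, then the
algorithm returns a multi-cover of expected size $O(\delta^*f\log2f)$.
\end{theorem}

\begin{proof}
With $s=1/(300f)$ we have
$\sum_{j\le\delta^*}\binom nj\le s^{-\delta^*}(1+s)^n\le s^{-\delta^*}e^{sn}$.
Apply Lemma~\ref{lem:general} with $M=(300f)^{\delta^*}$.
\end{proof}

Here and elsewhere, one can restart whenever the output exceeds twice the bound
on its expectation. By Markov's inequality, this guarantees the size after at
most two runs in expectation.

\subsection{Well-behaved shapes}

Call a family of shapes in $\mathbb{R}^D$, with $D$ fixed, \emph{well behaved}
if the arrangement of every subfamily has the following two properties.
\begin{enumerate}
\item[(a)] Each vertex $v$ is defined by at most $D$ shapes whose boundaries
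contain it. It is a vertex of the union of any subfamily that includes these
shapes and includes no shape with $v$ in its interior.
\item[(b)] For $X\subseteq P$, the number of faces that meet $X$ is $O(1+V)$,
where $V$ is the number of vertices of those faces.
\end{enumerate}
Both hold in the setting of \cite{CCH}. Property (a) is the usual general
position convention. Property (b) is weaker than their assumption that these
faces can be decomposed into $O(V)$ cells of constant complexity. Let
$\U(\ell)\ge\ell$ bound the complexity of the union of at most $\ell$ of the
shapes.

\begin{theorem}\label{thm:union}
For well-behaved shapes, the algorithm returns a multi-cover of expected size
$O\bigl(f\log(2\,\U(f)/f)\bigr)$.
\end{theorem}

\begin{proof}
Let $G$ consist of $n$ shapes, and let $V$ count the vertices of its
arrangement that are interior to at most $k$ shapes. Applying (b) to the points
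whose traces have size $k$ gives $N_k(G)=O(1+V)$.

Put $\ell=\max(f,2D)$. The union of at most $\ell$ shapes has $O(\U(f))$
vertices; if $f<2D$, this is because it has constant complexity. Keep each
shape of $G$ independently with probability $q=1/(k+1+4n/\ell)$, and consider
one of the $V$ vertices. With probability at least $q^D/e$, its defining shapes
are kept and those containing it in their interior are not. Given this, the
expected number of other kept shapes is at most $qn\le\ell/4$. By Markov's
inequality, with conditional probability at least $1/2$ the sample has at most
$D+\ell/2\le\ell$ shapes. Counting the vertices of the union only for samples
of this size, we get $Vq^D/(2e)=O(\U(f))$ from (a). Hence
\[
N_k(G)=O\bigl((k+n/f)^D\,\U(f)\bigr).
\]
As $t^D=O(e^{t/300})$, Lemma~\ref{lem:general} applies with $M=O(\U(f))$.
\end{proof}

\paragraph{Applications.}
The planar results of \cite{CCH}, such as those for pseudo-disks and fat
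triangles, follow by substituting the same union bounds.

Axis-parallel unit cubes in $\mathbb{R}^3$ need a grid and a special
decomposition in \cite{CCH}. Here they are a direct case of
Theorem~\ref{thm:union}. Without changing any trace, resize all cubes by the
same tiny amount and translate them slightly, so that their boundaries avoid
$P$ and no two facets are coplanar. Then (a) holds. So does (b), since every
bounded cell has a vertex and a vertex touches at most eight cells. The union
of $\ell$ congruent axis-parallel cubes in $\mathbb{R}^3$ has complexity
$O(\ell)$ \cite{BSTY}, so the cover has expected size $O(f)$.

\subsection{Halfspaces with costs}

Finally, let each range have a cost $w_r\ge0$, and let the LP minimize
$w\cdot x$. The idea is to apply the unweighted estimate to every prefix of the
ranges, sorted by cost.

\begin{theorem}
For halfspaces in $\mathbb{R}^3$ with nonnegative costs, one can find in
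randomized polynomial time a multi-cover whose expected cost is $O(1)$ times
the LP value.
\end{theorem}

\begin{proof}
By the calculation in \eqref{eq:decay}, there is an absolute constant $c\ge8$
with the following property. For any halfspace instance and any feasible $y$
with all $y_r\le1/c$, a $cy$-sample $A$ satisfies
\begin{equation}\label{eq:quarter}
\Ex{y(W(A))}\le y(\F)/4.
\end{equation}

Start with an optimal $x$, and repeat the following round. Choose all ranges
with $x_r>1/(2c)$, and let $(P,\F)$, with demands $d$, denote the residual
instance. Put $y=2x$. List the ranges as $r_1,\dots,r_m$ with costs
$w_1\ge\dots\ge w_m$, and set
\[
\F^j=\{r_1,\dots,r_j\},\qquad P^j=\{p\in P: y(\F_p\cap\F^j)\ge d(p)\}.
\]
Choose a $cy$-sample $A$. Let $K$ consist of the ranges $r_j\notin A$ that
contain a point of $P^j$ not satisfied by $A$. Pass to the residual instance,
and replace $x$ by the vector $x'$ that equals $y$ on $K$ and is zero
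elsewhere.

To see that $x'$ is feasible, take an unsatisfied point $p$ and the first $j$
with $p\in P^j$. Since $y(\F_p)\ge2d(p)$, the ranges of $\F_p$ with index at
least $j$ have $y$-weight at least $d(p)$. All of them lie in $A\cup K$, so
$x'(\F_p)\ge d(p)-|A\cap\F_p|$.

To bound the cost, note that $y$ is feasible for $(P^j,\F^j)$. In that
instance, every range of $K\cap\F^j$ is live with respect to the sample
$A\cap\F^j$. So \eqref{eq:quarter} gives
$\Ex{x'(\F^j)}\le y(\F^j)/4=x(\F^j)/2$. Multiply by $w_j-w_{j+1}\ge0$, where
$w_{m+1}=0$, and sum over $j$ to get $\Ex{w\cdot x'}\le(w\cdot x)/2$.

A round chooses each range with probability at most $2cx_r$, so the total
expected cost is at most $2c(1+\frac12+\frac14+\cdots)=4c$ times the LP value.
In each round a positive coordinate either doubles or disappears, so there are
only polynomially many rounds.
\end{proof}

\section{Conclusions}

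The approximation bounds of \cite{CCH} all follow from one estimate on the
weight that stays live after a sample. Demands cause no extra difficulty in
this estimate, since a larger demand produces a larger trace, and a larger
trace is less likely to be skewed. We have not tried to optimize the constants,
and those given by our analysis are large. It would be interesting to know the
true ratio of this rounding for halfspaces, or for disks in the plane.

\end{document}
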